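\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{indentfirst}
\usepackage{hyperref}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\fbox{}\vspace*{1mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_{n}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{On the Number of Control Nodes of Random $k$-$k$-XOR Boolean Networks}
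\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-$k$-XOR Boolean network (BN) is a network in which every node computes the XOR of $k$ nodes and is an input of $k$ nodes, self-loops being allowed. Specially designed networks of this type can be controlled from one node, whereas others need a fraction $1-1/k$ of their nodes. In this paper, we study a uniformly random $n$-node $k$-$k$-XOR-BN, where $k \geq 3$ is fixed and $n \to \infty$. Firstly, we prove that with probability tending to $1$, the minimum number of control nodes lies between $g$ and $\max(2,g)$, where $g$ is the largest geometric multiplicity of an eigenvalue. Secondly, for every $m \geq 2$, we determine the limiting probability that $m$ control nodes suffice. The limit does not depend on $k$. It is about $0.862$ for two nodes and $0.995$ for three, and it tends to $1$ as $m \to \infty$. For $m=1$ we obtain only an upper bound. Thirdly, we prove these results over every prime field, and deduce that a random $k$-regular directed graph with unit weights is controllable over the reals from two prescribed nodes with probability tending to $1$. The main tool is a bound on the level sets of eigenvectors which holds simultaneously for all eigenvalues of sufficiently large algebraic degree.

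{\bf Keywords:} Boolean Networks, Controllability, Minimum Control Node Set, XOR Operators, Random Regular Directed Graphs, Finite Fields
\end{abstract}

\section{Introduction}\label{section:intro}

Boolean networks (BNs) entered biology through Kauffman's study of randomly wired gene networks \cite{Kauffman}. Their control theory \cite{Akutsu, ChengQi} asks how a network can be steered by acting on some of its nodes. A basic quantity is the minimum number of control nodes which allows every state to be driven to every other state.

This quantity has been studied for several classes of BNs. For example, \cite{Weiss} treated conjunctive BNs, and \cite{Sun} gave bounds for several families with degree constraints. For the weaker goal of reaching attractors, \cite{Hou, Borriello} found that few nodes are often enough. Fok, Sun, Akutsu and Ching \cite{Fok} expressed the controllability of XOR-BNs as a rank condition over $F_{2}$. They constructed $k$-$k$-XOR-BNs with $k-1$ control nodes, and with one control node when $n$ is a power of $2$ and $k \in [3,n-1]$ is odd. Fok, Wong and Ching \cite{FokWong} gave more constructions with one control node. They also proved that every regular majority BN of fixed odd degree at least $3$ needs linearly many control nodes.

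However, the constructions for XOR-BNs use special matrices, most of them circulant, and they do not tell us whether cheap control comes from the XOR rule or from the design. The degree constraints alone do not decide this: if the matrix consists of $n/k$ diagonal all-ones blocks, then at least $(1-1/k)n$ control nodes are needed. We therefore ask how many control nodes a typical $k$-$k$-XOR-BN needs.

To our knowledge, existing work on random networks does not show that this number is bounded. Structural controllability \cite{Liu} assumes generic edge weights, and the results of \cite{ORourke, Luh} concern dense matrices in characteristic zero. For regular graphs of fixed degree, \cite{Huang, Meszaros, NguyenWoodReg} studied kernels and cokernels modulo primes, and \cite{HeHuang} treated the adjacency matrix shifted by a fixed scalar. For sparse matrices with independent entries, \cite{Shen} found the limit law at any fixed finite set of eigenvalues. Controllability, in contrast, is a condition on all eigenvalues at once. These lie in extensions of $F_{2}$ with up to $2^{n}$ elements, far beyond the field sizes treated in these papers.

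Our contributions can be divided into three parts. Throughout, $k \geq 3$ is fixed and $n \to \infty$.

In the first part, which contains the main new argument, we treat eigenvalues of large algebraic degree. We show that if such an eigenvalue generates a field with $q$ elements, then none of its eigenvectors over this field takes the same value at more than $\max(2n/q, n^{1/2+o(1)})$ nodes (Theorem \ref{thm:level}). The idea is that a large level set supplies extra linear equations, which make the update rules of about $\sqrt{n}$ nodes redundant. Each redundant rule must then hold by chance, and this is less likely, by a constant factor, than a random node lying in the level set. It follows that two nodes take care of all these eigenvalues, except with small probability (Proposition \ref{prop:large}). For comparison, the bound of \cite{LitvakEig} for non-constant complex eigenvectors, with $k$ large, is $O(n \log^{2} k/\log n)$.

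In the second part, we find the joint limit law of the geometric multiplicities of eigenvalues of bounded degree (Theorem \ref{thm:small}). Here we adapt the moment calculations of \cite{Huang, Meszaros} to the uniform model and to several eigenvalues.

In the third part, we obtain our main result (Theorem \ref{thm:main}). With probability tending to $1$, the minimum number of control nodes lies between $g$ and $\max(2,g)$, where $g$ is the largest geometric multiplicity. For each $m \geq 2$, the probability that $m$ nodes suffice has an explicit limit. In particular, more than $99\%$ of all large $k$-$k$-XOR-BNs can be controlled from three nodes. We do not determine how often one node suffices.

Table \ref{table:summary} lists the results.

\begin{table}[h!]
\centering
\caption{Results for a uniformly random network, with $k \geq 3$ fixed and $n \to \infty$}\label{table:summary}
\footnotesize
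\begin{tabular}{|l|p{9.2cm}|l|}
\cline{2-3}
\multicolumn{1}{l|}{} & Statement & Type of result \\ \hline
Theorem \ref{thm:level} & With high probability, for all eigenvalues of degree at least a constant $r_{0}$, the level sets of eigenvectors have size at most $\max(2n/q, \sqrt{n}(\log n)^{1/4})$. & Eigenvector bound \\ \hline
Theorem \ref{thm:small} & The geometric multiplicities of finitely many fixed non-conjugate eigenvalues are asymptotically independent, with explicit laws. & Limit law \\ \hline
Theorem \ref{thm:main} & With high probability, $g$ control nodes are necessary and $\max(2,g)$ are sufficient. For $m \geq 2$, the probability that $m$ nodes suffice tends to $\pi_{p}(m)$. & Main theorem \\ \hline
Corollary \ref{coroll:real} & With high probability, two prescribed nodes control the real linear system on the same graph. & Upper bound \\ \hline
\end{tabular}
\end{table}

Section \ref{section:prelim} sets up the model. Sections \ref{section:large} and \ref{section:small} deal with eigenvalues of large and of bounded degree. Section \ref{section:main} proves the main theorem, and Section \ref{section:conclusion} discusses what remains open.

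\section{Preliminaries}\label{section:prelim}

We fix an integer $k \geq 3$ and a prime $p$. Constants may depend on both. Logarithms are natural, and ``with high probability'' means with probability tending to $1$ as $n \to \infty$. The nodes are the elements of $[n] = \{1,\ldots,n\}$.

\subsection{Control Nodes and Eigenvectors}

Let $\mathcal{M}_{n,k}$ be the set of $n \times n$ zero-one matrices with exactly $k$ ones in each row and each column. The \emph{uniform model} is the uniform distribution on $\mathcal{M}_{n,k}$. Given a matrix $A$ and a control-node set $U \subseteq [n]$, consider the system over $F_{p}$
\begin{equation}
\mathbf{x}(t+1) = A\mathbf{x}(t) + \mathbf{b}(t),
\end{equation}
where each control signal $\mathbf{b}(t)$ is an arbitrary vector supported on $U$. For $p=2$ and $A \in \mathcal{M}_{n,k}$, these systems are the $k$-$k$-XOR-BNs of \cite{Fok}.

\begin{definition}
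The set $U$ controls $A$ if every state can be driven to every state. The smallest size of such a set is denoted by $\kappa(A)$.
\end{definition}

For $\lambda$ in the algebraic closure of $F_{p}$, let $\deg\lambda$ be its degree over $F_{p}$, and let $q_{\lambda} = p^{\deg\lambda}$ be the size of the field $F_{p}(\lambda)$. Let $\Lambda$ contain one root of each monic irreducible polynomial over $F_{p}$. The number $N_{r}$ of elements of $\Lambda$ of degree $r$ is at most $p^{r}/r$. We write $A-\lambda$ for $A$ minus $\lambda$ times the identity, and set
\[
g_{\lambda}(A) = \dim\ker(A-\lambda), \qquad g(A) = \max_{\lambda} g_{\lambda}(A).
\]
The element $k$ of $F_{p}$ is always an eigenvalue, because $A\one = k\one$.

We say that $U$ \emph{detects} $\lambda$ if no non-zero vector of $\ker(A-\lambda)$ vanishes on $U$. This is a rank condition. Hence it can be tested over $F_{p}(\lambda)$, and it is the same for all conjugates of $\lambda$. The next lemma is the classical eigenvector test \cite{Hautus}.

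\begin{lemma}\label{lemma:pbh}
$U$ controls $A^{T}$ if and only if $U$ detects every $\lambda \in \Lambda$. In particular, $\kappa(A^{T}) \geq g(A)$.
\end{lemma}

\begin{proof}
By Kalman's criterion (see \cite{Fok} for $p=2$), $U$ controls $A^{T}$ if and only if the vectors $(A^{T})^{j}\be_{i}$ with $i \in U$ and $j \geq 0$ span the whole space. Their annihilator is the largest $A$-invariant subspace whose vectors vanish on $U$. Over the algebraic closure, this subspace is non-zero if and only if it contains an eigenvector.
\end{proof}

For a vector $\bu$, let $\mu_{\bu}(x) = |\{i : u_{i}=x\}|/n$ and $\delta(\bu) = \max_{x}\mu_{\bu}(x)$. Thus the largest level set of $\bu$ has size $\delta(\bu)n$.

\subsection{Typical Configurations}

We use the configuration model \cite{Bollobas}. Each node has $k$ \emph{slots} and $k$ \emph{stubs}. A \emph{configuration} $\sigma$ is a bijection from the slots to the stubs. If the $\ell$-th slot of $i$ is sent to a stub of $a$, we say that it \emph{reads} $a$, and we call $\inp(i,\ell)=a$ an input of $i$. The entry $A_{ia}$ is the number of slots of $i$ which read $a$. The inverse configuration $\sigma^{-1}$ has matrix $A^{T}$.

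A configuration is \emph{simple} if no node has a repeated input. A uniformly random configuration is simple with probability $e^{-(k-1)^{2}/2}+o(1)$, and conditioning on this event gives the uniform model. So events of high probability carry over to the uniform model. Probabilities refer to a uniformly random configuration unless we say otherwise.

Given a labelling $(y_{i})_{i \in [n]}$, choose a node $i$ uniformly and put $Y_{0}=y_{i}$ and $Y_{\ell}=y_{\inp(i,\ell)}$ for $\ell \in [k]$. The law $\nu$ of $(Y_{0},\ldots,Y_{k})$ is the \emph{type} of the labelling. Every type is \emph{balanced}: the law $\mu$ of $Y_{0}$ is the average of the laws of $Y_{1},\ldots,Y_{k}$. If $\nu$ is balanced and $n\nu$ is integral, then the expected number of labellings of type $\nu$ is
\begin{equation}\label{eq:count}
E(\nu) = \frac{n!}{\prod_{\omega}(n\nu(\omega))!}\cdot\frac{\prod_{x}(kn\mu(x))!}{(kn)!}.
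\end{equation}
Indeed, the first factor counts the ways to prescribe a tuple at every node, and the second is the probability that all slots read the prescribed labels. We write $H$ for entropy, $h$ for binary entropy and $D$ for relative entropy, and we put $\Phi(\nu) = H(\nu)-kH(\mu)$.

For $0<\gamma \leq 1/(2k+2)$, let $\Sp(\gamma)$ be the following property: for every set $B$ of at most $(k+1)\gamma n$ nodes, at most $1.1|B|$ slots of nodes in $B$ read a node in $B$.

\begin{definition}
Fix a sufficiently small constant $\gamma>0$. A configuration $\sigma$ is typical if both $\sigma$ and $\sigma^{-1}$ satisfy $\Sp(\gamma)$ and have $\Phi(\nu) \geq -n^{-1/2}$ for every labelling with at most $\log n$ labels.
\end{definition}

Both conditions are standard. The second is an entropy inequality of the kind studied in \cite{Backhausz}; see also \cite[Lemma 4.2]{HeHuang}.

\begin{lemma}\label{lemma:typical}
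A random configuration is typical with high probability.
\end{lemma}

\begin{proof}
Any $j$ given slots all read a given set of $m$ nodes with probability at most $(m/n)^{j}$. Hence $\Sp(\gamma)$ fails with probability at most
\begin{equation}\label{eq:sparse}
\sum_{1 \leq m \leq (k+1)\gamma n}\binom{n}{m}2^{km}(m/n)^{1.1m}
\leq \sum_{1 \leq m \leq (k+1)\gamma n}\left(2^{k}e\,(m/n)^{0.1}\right)^{m},
\end{equation}
which is $o(1)$ for small $\gamma$. With $\lfloor\log n\rfloor$ labels, there are at most $\exp((\log n)^{O(1)})$ types, and Eq.\@ (\ref{eq:count}) gives $E(\nu) \leq \exp(n\Phi(\nu)+(\log n)^{O(1)})$. A union bound gives the second condition. Finally, $\sigma^{-1}$ is also uniformly distributed.
\end{proof}

Let $\nu'$ be the law of $(Y_{1},\ldots,Y_{k})$. Since $\nu$ is balanced, $D(\nu'\|\mu^{\otimes k}) = kH(\mu)-H(\nu')$. So in a typical configuration, every labelling with at most $\log n$ labels satisfies
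\begin{equation}\label{eq:KL}
D(\nu'\|\mu^{\otimes k}) \leq H(Y_{0} \mid Y_{1},\ldots,Y_{k})+n^{-1/2}.
\end{equation}

Let $\Gamma^{+}(a)$ consist of $a$ and the nodes which read $a$. Let $\Gamma^{-}(i)$ consist of $i$ and its inputs.

\begin{lemma}\label{lemma:sparse}
Suppose that $\Sp(\gamma')$ holds, where $0<\gamma' \leq \gamma$.
\begin{enumerate}
\item Let $\bw \neq \mathbf{0}$ have at most $\gamma' n$ non-zero entries. Then $(A-\lambda)\bw \neq \mathbf{0}$. If $\lambda \neq 0$, then $(A-\lambda)\bw$ is non-zero at two distinct nodes of some set $\Gamma^{+}(a)$.
\item Every eigenvector $\bu$ with $\delta(\bu) \geq 1-\gamma'$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the support of $\bw$ and $B = \bigcup_{a \in S}\Gamma^{+}(a)$. The $k|S|$ slots which read $S$ belong to nodes of $B$, so $|B| \geq k|S|/1.1$. Each $a \in S$ contributes $k+1$ terms to the entries of $(A-\lambda)\bw$, namely $k$ terms $w_{a}$ and one term $-\lambda w_{a}$. The number of entries which receive exactly one term is at least $2|B|-(k+1)|S|$, and this exceeds $|S|$ because $k \geq 3$. So two such entries receive their term from the same $a$. At most one of these two terms is $-\lambda w_{a}$. This proves the first claim.

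For the second claim, write $\bu = x\one+\bw$, where $\bw$ has at most $\gamma' n$ non-zero entries. The vector $(A-\lambda)\bw = (\lambda-k)x\one$ is constant and has at most $n/2$ non-zero entries. So it is zero, and hence $\bw=\mathbf{0}$.
\end{proof}

\section{Eigenvalues of Large Degree}\label{section:large}

In this section, we show that two nodes are likely to detect all eigenvalues of large degree. Section \ref{section:lemmas} contains three lemmas, Section \ref{section:level} proves the bound on level sets, and Section \ref{section:two} applies it. When $\lambda$ and $\bu$ are given, we call node $i$ \emph{satisfied} if $\sum_{\ell}u_{\inp(i,\ell)} = \lambda u_{i}$, and \emph{violated} otherwise.

\subsection{Three Lemmas}\label{section:lemmas}

The first lemma says that a sum of $k$ random entries of an approximate eigenvector is less concentrated than one entry. It rests on the principle that near-equality in Young's convolution inequality forces a subgroup \cite{Fournier}. We write $\mu^{*k}$ for the law of the sum of $k$ independent samples from $\mu$.

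\begin{lemma}\label{lemma:gain}
There is a constant $c>0$ with the following property. Take any configuration and any $\lambda$, and let $\bu \in F_{p}(\lambda)^{n}$ have at most $cn$ violated nodes. If $2/q_{\lambda}<\delta(\bu) \leq 1-\gamma$, then $\mu_{\bu}^{*k}(x) \leq (1-c)\delta(\bu)$ for all $x$.
\end{lemma}

\begin{proof}
Choose $\alpha>0$ so small that $1-(2k+2)^{2}\alpha^{2}/2 > \sqrt{\max(0.9,1-\gamma)}$. Then choose $c>0$ with $c+2c/\alpha^{2} \leq 0.1$ and $2\sqrt{c} \leq \alpha$. Write $q=q_{\lambda}$ and $\delta=\delta(\bu)$, and fix a non-trivial additive character $\chi$ of $F_{q}$. For $\xi \in F_{q}$, put
\[
b(\xi) = \Big|\frac{1}{n}\sum_{i}\chi(\xi u_{i})\Big|, \qquad d(\xi) = \sqrt{2-2b(\xi)}.
\]
Then $d(\xi)$ is the normalized $L^{2}$ distance from the function $i \mapsto \chi(\xi u_{i})$ to the nearest constant of modulus $1$. At a satisfied node we have $\chi(\lambda\xi u_{i}) = \prod_{\ell}\chi(\xi u_{\inp(i,\ell)})$, and every node is read $k$ times. So the triangle and Cauchy--Schwarz inequalities give
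\begin{equation}\label{eq:d}
d(\xi \pm \xi') \leq d(\xi)+d(\xi'), \qquad d(\lambda\xi) \leq k\,d(\xi)+2\sqrt{c}.
\end{equation}

Assume for a contradiction that $\mu_{\bu}^{*k}(x)>(1-c)\delta$ for some $x$. Averaging over $\xi \in F_{q}$, Fourier inversion and Parseval's identity give
\[
(1-c)\delta < \E_{\xi}b^{k} \leq \E_{\xi}b^{3} \leq \E_{\xi}b^{2} \leq \delta.
\]
In particular, $\E_{\xi}b^{2}(1-b)<c\delta$. Let $S_{j} = \{\xi : d(\xi) \leq j\alpha\}$. Outside $S_{1}$ we have $1-b>\alpha^{2}/2$, so
\[
|S_{1}|/q \geq (1-c-2c/\alpha^{2})\delta \geq 0.9\delta.
\]
On $S_{2k+2}$ we have $b^{2}>0.9$, so $|S_{2k+2}| \leq q\delta/0.9<2|S_{1}|$. If $\xi \in S_{2k+1}$, then $\xi+S_{1}$ and $S_{1}$ both lie in $S_{2k+2}$. They must intersect, and so $\xi \in S_{2}$. Thus $S_{2k+1}=S_{2}$.

By Eq.\@ (\ref{eq:d}), $S_{2}$ is therefore closed under addition and under multiplication by $\lambda$. Since $\lambda$ generates $F_{q}$, either $S_{2}=\{0\}$ or $S_{2}=F_{q}$. In the first case, $0.9\delta \leq 1/q$. In the second case, $\delta \geq \E_{\xi}b^{2}>1-\gamma$. Both contradict the hypothesis.
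\end{proof}

The second lemma excludes level sets of intermediate density. It is a finite-field counterpart of \cite[Lemma 4.3]{HeHuang}, and its proof has the same outline. Random linear maps adapted to $\lambda$ take the place of the partitions of the complex plane used there.

\begin{lemma}\label{lemma:crude}
For every $\eta>0$ there is an $r_{0}$ with the following property. Let $n \geq r_{0}$ and $\deg\lambda \geq r_{0}$, and let the configuration be typical. If $\bu \in F_{p}(\lambda)^{n}$ has at most $2\sqrt{n}$ violated nodes, then $\delta(\bu) \leq \eta$ or $\delta(\bu)>1-\gamma$.
\end{lemma}

\begin{proof}
Otherwise, there is a sequence of counterexamples with $n \to \infty$ and $\deg\lambda \to \infty$. List the elements $x_{1},x_{2},\ldots$ of $F_{p}(\lambda)$ in order of decreasing frequency in $\bu$. After passing to a subsequence, we may assume that $\mu_{\bu}(x_{j}) \to \beta_{j}$ for each $j$. Note that $\beta_{1} \geq \eta$. Put
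\[
B_{J} = \{i : u_{i} \in \{x_{1},\ldots,x_{J}\}\}, \qquad \theta_{J} = \sum_{j>J}\beta_{j}.
\]
For a fixed integer $T$ and a uniformly random $F_{p}$-linear map $\psi : F_{p}(\lambda) \to F_{p}$, define
\[
\varphi(x) = (\psi(x),\psi(\lambda x),\ldots,\psi(\lambda^{T-1}x)).
\]
Once $\deg\lambda \geq T$, two distinct elements have the same image with probability $p^{-T}$. At a satisfied node, $\sum_{\ell}\varphi(u_{\inp(i,\ell)}) = \varphi(\lambda u_{i})$. This vector determines all coordinates of $\varphi(u_{i})$ except the first.

\emph{Step 1: we show that $\sum_{j}\beta_{j}=1$.} Fix $J<L$. Label node $i$ by $\varphi(u_{i})$ together with a mark which records whether $i \in B_{L}$. By Eq.\@ (\ref{eq:KL}), $D(\nu'\|\mu^{\otimes k}) \leq \log(2p)+o(1)$ for every $\psi$. Let $\mathcal{E}$ be the set of $k$-tuples of labels whose $\varphi$-parts add up to one of $\varphi(\lambda x_{1}),\ldots,\varphi(\lambda x_{J})$ and in which some label is marked as outside $B_{L}$. On average over $\psi$, and hence for some $\psi$,
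\[
\mu^{\otimes k}(\mathcal{E}) \leq J\left(k\mu_{\bu}(x_{L+1})+p^{-T}\right).
\]
The first term bounds the probability that the underlying values add up to some $\lambda x_{j}$ with one of them outside $\{x_{1},\ldots,x_{L}\}$. The second term accounts for collisions of $\varphi$. Now we use the general inequality
\[
\nu'(\mathcal{E})\log\frac{1}{\mu^{\otimes k}(\mathcal{E})} \leq D(\nu'\|\mu^{\otimes k})+\log 2.
\]
It shows that the upper limit of the fraction of nodes which lie in $B_{J}$ and have an input outside $B_{L}$ tends to $0$ as $L,T \to \infty$. Moreover, at most $(k\theta_{J}+o(1))n$ slots read $B_{L} \setminus B_{J}$. Therefore, at most $(k\theta_{J}+o(1))n$ slots of nodes in $B_{J}$ read the complement of $B_{J}$. By regularity, equally many slots of the complement read $B_{J}$.

Next, label the nodes by the indicator of $B_{J}$. For large $J$, the inequality $\Phi \geq -o(1)$ gives
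\[
(k-1)\,h(\beta_{1}+\cdots+\beta_{J}) \leq \limsup_{n} H(Y_{1},\ldots,Y_{k} \mid Y_{0}) \leq k\,h(2k\theta_{J}).
\]
Letting $J \to \infty$, we get $h(\sum_{j}\beta_{j})=0$. Since $\beta_{1}>0$, the sum equals $1$.

\emph{Step 2: we derive a contradiction.} Fix $J$, and fix $T$ with $p^{T}>J^{2}$. By Markov's inequality and a union bound, there is a $\psi$ such that $\varphi$ is injective on $\{\lambda x_{1},\ldots,\lambda x_{J}\}$ and
\[
\mu_{\bu}^{*k}\left(\{x \neq \lambda x_{1} : \varphi(x)=\varphi(\lambda x_{1})\}\right) \leq 2p^{-T}.
\]
Label node $i$ by $\varphi(u_{i})$. Among the satisfied nodes of $B_{J}$, the labels of the inputs determine the label of the node. Among the other satisfied nodes, they leave at most $p$ possibilities. By Step 1, a fraction $\theta_{J}+o(1)$ of the nodes lie outside $B_{J}$. So Eq.\@ (\ref{eq:KL}) gives
\[
D(\nu'\|\mu^{\otimes k}) \leq \varepsilon_{J}+o(1), \qquad \text{where } \varepsilon_{J} = h(\theta_{J})+\theta_{J}\log p.
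\]
The event $Y_{1}+\cdots+Y_{k} = \varphi(\lambda x_{1})$ has probability at least $\beta_{1}-o(1)$. By Pinsker's inequality,
\[
\mu_{\bu}^{*k}(\lambda x_{1}) \geq \beta_{1}-\sqrt{\varepsilon_{J}/2}-2p^{-T}-o(1).
\]
For large $J$, this contradicts Lemma \ref{lemma:gain}, because $\delta(\bu) \to \beta_{1}>0$ and $q_{\lambda} \to \infty$.
\end{proof}

The third lemma bounds the probability that a random rewiring of $s$ nodes satisfies all of them. We use Radhakrishnan's entropy proof of Br\'{e}gman's theorem \cite{Radhakrishnan}, in the form for hypergraphs found in \cite{Luria}.

\begin{lemma}\label{lemma:matching}
Consider $s$ nodes and a set of $ks$ stubs. For each of these nodes $i$, let $n_{i}$ ordered $k$-tuples of stubs be declared allowed. Suppose that $\sum_{i}n_{i} \leq \rho s(ks)^{k}$. Then a uniformly random bijection from the $ks$ slots to the stubs gives every node an allowed tuple with probability at most $((1+o(1))\rho)^{s}$, where $o(1)$ tends to $0$ as $\rho s \to \infty$.
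\end{lemma}

\begin{proof}
Let there be $M>0$ such bijections, and choose one of them, $\pi$, uniformly. Give the nodes independent uniform ranks in $[0,1]$, and reveal their tuples in order of decreasing rank. By the chain rule for entropy, $\log M \leq \sum_{i}\E\log n_{i}'$, where $n_{i}'$ counts the allowed tuples of $i$ which contain no stub revealed before the turn of $i$.

Condition on $\pi$ and on the rank $x$ of $i$. If $\pi$ assigns the stubs of a tuple to $k$ distinct nodes other than $i$, then the tuple is still available with probability $x^{k}$. There are at most $C(ks)^{k-1}$ other tuples, where $C$ depends only on $k$. Applying Jensen's inequality twice, we get
\[
\log M \leq s\int_{0}^{1}\log\left(\rho(ks)^{k}x^{k}+C(ks)^{k-1}\right)dx
= s\left(\log(\rho(ks)^{k})-k+o(1)\right).
\]
Dividing $M$ by $(ks)! \geq (ks/e)^{ks}$ gives the result.
\end{proof}

\subsection{Level Sets of Eigenvectors}\label{section:level}

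For each $\lambda$, let $\delta_{\lambda} = \max\left(2/q_{\lambda},\,(\log n)^{1/4}/\sqrt{n}\right)$.

\begin{theorem}\label{thm:level}
Fix $k \geq 3$ and a prime $p$. There is a constant $r_{0}$ such that the following holds with high probability, in the configuration model and in the uniform model. For every $\lambda$ with $\deg\lambda \geq r_{0}$ and every non-zero $\bu \in F_{p}(\lambda)^{n}$ with $A\bu=\lambda\bu$, we have $\delta(\bu) \leq \delta_{\lambda}$.
\end{theorem}

\begin{proof}
Take $c$ from Lemma \ref{lemma:gain}. Let $s=\lfloor\sqrt{n}\rfloor$ and $t=\lceil(1+3\eta)s\rceil$, where the constant $\eta \in (0,1/6)$ is so small that, for large $n$,
\begin{equation}\label{eq:eta}
\binom{t}{s} \leq e^{cs/6}, \qquad (t/s)^{k+1}(1-3c/4) \leq 1-c/2.
\end{equation}
Take $r_{0} \geq 5$ as in Lemma \ref{lemma:crude}. Fix a multiple $\delta$ of $1/n$ with $\delta>(\log n)^{1/4}/\sqrt{n}$, so that $\delta s \to \infty$. Let $\mathcal{B}$ be the set of typical configurations which have an eigenvector $\bu$ as in the statement with $\delta(\bu)=\delta>2/q_{\lambda}$. There are at most $n$ choices of $\delta$. So it suffices to prove that $\Pr(\mathcal{B}) \leq e^{-\Omega(\sqrt{n})}$. All estimates below are uniform in $\delta$.

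\emph{Step 1: certificates are unlikely.} Let $U$ and $I$ be sets of nodes with $|U|=s+1$ and $|I|=s$. Let $E_{U}$ be the $s$-dimensional space of vectors which are supported on $U$ and whose entries add up to zero. Form an $n \times n$ matrix $M(x)$ from the rows of $A-x$ outside $I$ and a fixed basis of $E_{U}$ over $F_{p}$. Thus a vector lies in $\ker M(\lambda)$ if and only if it is constant on $U$ and all nodes outside $I$ are satisfied. A \emph{rewiring} of $I$ is a configuration which agrees with $\sigma$ on the slots of all nodes outside $I$.

We call $(U,I)$ a \emph{certificate} for $\sigma$ if the polynomial $\det M(x)$ is non-zero and has a root $\lambda$ such that
\begin{enumerate}
\item[(i)] $\ker M(\lambda) \subseteq \ker(A-\lambda)$; and
\item[(ii)] for some $\bw \in \ker M(\lambda)$, at most a fraction $((1-c/3)\delta)^{s}$ of the rewirings of $I$ make all nodes of $I$ satisfied by $\bw$.
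\end{enumerate}
Fix $(U,I)$ and reveal $\sigma$ outside $I$. This determines $M(x)$, the at most $n$ roots of its determinant, and the vectors which satisfy (ii). For each root, fix one such vector if there is one. Condition (i) requires this vector to satisfy all nodes of $I$, and $\sigma$ is now a uniformly random rewiring. Hence
\begin{equation}\label{eq:certificate}
\Pr((U,I)\text{ is a certificate}) \leq n((1-c/3)\delta)^{s}.
\end{equation}

In Steps 2--4, we fix $\sigma \in \mathcal{B}$ with its pair $(\lambda,\bu)$ and show that $\sigma$ has many certificates.

\emph{Step 2: choosing $U$.} We choose $U$ inside a largest level set of $\bu$, in such a way that no set $\Gamma^{-}(i)$ contains two nodes of $U$. Each chosen node excludes at most $(k+1)^{2}$ nodes, and $s=o(\delta n)$. So the number of choices is at least
\begin{equation}\label{eq:U}
\frac{(\delta n-(k+1)^{2}s)^{s+1}}{(s+1)!} \geq ((1-o(1))\delta)^{s+1}\binom{n}{s+1}.
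\end{equation}
Fix such a set $U$. For any $\zeta$ with $\deg\zeta \geq r_{0}$, define
\[
K(\zeta) = \{\bv \in F_{p}(\zeta)^{n} : (A^{T}-\zeta)\bv \in E_{U}\}.
\]
We have $\dim K(\zeta) \geq s$, with equality if $\zeta$ is not an eigenvalue.

We claim that every non-zero $\bv \in K(\zeta)$ has at most $\eta n$ zero entries. If not, Lemma \ref{lemma:crude} applied to $\sigma^{-1}$ gives $\bv = x\one+\bw$, where $\bw$ has at most $\gamma n$ non-zero entries. The vector $(A^{T}-\zeta)\bv$ is supported on $U$, and at least $n/2$ of its entries equal $(k-\zeta)x$. As $\zeta \neq k$, this forces $x=0$. Then Lemma \ref{lemma:sparse} applied to $\sigma^{-1}$ gives two nodes of $U$ in one set $\Gamma^{-}(i)$. This contradiction proves the claim.

\emph{Step 3: choosing $I$.} Fix $\lambda'$ of degree at least $r_{0}$ which is not an eigenvalue. Sample nodes $i_{1},\ldots,i_{t}$ independently and uniformly, and build $I$ by going through them in order, starting with $I=\varnothing$. As long as $|I|<s$, there are non-zero vectors $\bv \in K(\lambda)$ and $\bv' \in K(\lambda')$ which vanish on $I$. We fix such vectors before looking at the next sampled node, and we add that node to $I$ if both are non-zero there. By Step 2, this happens with conditional probability at least $1-2\eta$. Since $(1-2\eta)(1+3\eta)>1$, we reach $|I|=s$ with probability $1-o(1)$.

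Suppose that we do. The vectors used at the successful steps form triangular systems, so restriction to $I$ is surjective on both $K(\lambda)$ and $K(\lambda')$. For $\lambda$, this says that each row of $A-\lambda$ in $I$ is a combination of the rows of $M(\lambda)$, which gives (i). For $\lambda'$, the restriction is bijective, because $\dim K(\lambda')=s$. A linear dependency among the rows of $M(\lambda')$ would give a non-zero vector of $K(\lambda')$ which vanishes on $I$. So $\det M(\lambda') \neq 0$. Finally, $\bu \in \ker M(\lambda)$, so $\lambda$ is a root of $\det M(x)$.

\emph{Step 4: checking (ii).} Since $\lambda \neq k$, the vector $\bu$ is not constant, and Lemma \ref{lemma:sparse} gives $\delta<1-\gamma$. Thus Lemma \ref{lemma:gain} applies to $\bu$. Let $\Xi$ be the number of choices of $j,j_{1},\ldots,j_{k} \in [t]$ and $\ell_{1},\ldots,\ell_{k} \in [k]$ such that
\[
u_{\inp(i_{j_{1}},\ell_{1})}+\cdots+u_{\inp(i_{j_{k}},\ell_{k})} = \lambda u_{i_{j}}.
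\]
If $j,j_{1},\ldots,j_{k}$ are distinct and $\ell_{1},\ldots,\ell_{k}$ are chosen uniformly, then the $k+1$ entries of $\bu$ in this equation are independent with law $\mu_{\bu}$. Hence
\[
\E\,\Xi \leq t(kt)^{k}\left((1-c)\delta+O(1/t)\right) = t(kt)^{k}(1-c+o(1))\delta.
\]
By Markov's inequality, $\Xi \leq t(kt)^{k}(1-3c/4)\delta$ with probability at least $c/4-o(1)$. In that case, Eq.\@ (\ref{eq:eta}) gives $\Xi \leq (1-c/2)\delta\,s(ks)^{k}$. Among the stubs matched to $I$, declare a tuple allowed for $i \in I$ if it makes $i$ satisfied by $\bu$. Then $\sum_{i \in I}n_{i} \leq \Xi$, and Lemma \ref{lemma:matching} with $\rho=(1-c/2)\delta$ gives (ii) for $\bw=\bu$.

So the sample contains a set $I$ for which $(U,I)$ is a certificate with probability at least $c/5$. A given set of $s$ nodes is contained in the sample with probability at most $\binom{t}{s}/\binom{n}{s}$. Therefore, for each $U$ from Step 2, the number of such sets $I$ is at least
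\begin{equation}\label{eq:I}
\frac{c}{5}\,e^{-cs/6}\binom{n}{s}.
\end{equation}

\emph{Step 5: double counting.} We bound the expected number of certificates from below by Eq.\@ (\ref{eq:U}) and (\ref{eq:I}), and from above by Eq.\@ (\ref{eq:certificate}). This gives
\[
\Pr(\mathcal{B})\cdot((1-o(1))\delta)^{s+1}\cdot\frac{c}{5}\,e^{-cs/6} \leq n((1-c/3)\delta)^{s}.
\]
Hence $\Pr(\mathcal{B}) \leq e^{-cs/6+o(s)}$, as required.
\end{proof}

\subsection{Detection by Two Nodes}\label{section:two}

Let $b_{R}(A)$ be the probability that two independent uniformly random nodes fail to detect some $\lambda$ with $\deg\lambda>R$. To bound it, we must also deal with multiple eigenvalues. We do this by switchings, which were used to bound the corank over the reals in \cite{LitvakRank}.

\begin{proposition}\label{prop:large}
There is a constant $C$ such that, in the uniform model, $\limsup_{n}\E\,b_{R}(A) \leq Cp^{-R}$ for every $R \geq r_{0}$.
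\end{proposition}

\begin{proof}
It suffices to prove this in the configuration model. A random \emph{switching} picks two slots independently and uniformly, and exchanges their stubs. This is a symmetric Markov chain on configurations. Let $\G_{0}$ be the set of configurations for which the conclusion of Theorem \ref{thm:level} holds for both $A$ and $A^{T}$. For $j=1,2$, let $\G_{j}$ be the set of configurations in $\G_{j-1}$ from which a switching stays in $\G_{j-1}$ with probability at least $0.9$. By stationarity and Markov's inequality, $\Pr(\G_{2})=1-o(1)$.

Fix $\lambda$ with $\deg\lambda \geq r_{0}$. For large $n$, we have $\delta_{\lambda} \leq 0.1$. If the chosen slots belong to nodes $i,i'$ and read $a,a'$, then the switching subtracts $(\be_{i}-\be_{i'})(\be_{a}-\be_{a'})^{T}$ from $A$. We use two elementary facts about this rank-one change:
\begin{itemize}
\item it lowers $g_{\lambda}$ by one if some $\bu \in \ker(A-\lambda)$ has $u_{a} \neq u_{a'}$ and some $\bv \in \ker(A^{T}-\lambda)$ has $v_{i} \neq v_{i'}$;
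\item it can raise $g_{\lambda}$ only if every $\bu \in \ker(A-\lambda)$ has $u_{a}=u_{a'}$.
\end{itemize}
Each of the pairs $(i,i')$ and $(a,a')$ is uniform on $[n]^{2}$. So from a configuration in $\G_{j}$ with $g_{\lambda} \geq j+1$, a switching stays in $\G_{j-1}$ and lowers $g_{\lambda}$ by one with probability at least $0.7$. From a configuration in $\G_{j-1}$ with $g_{\lambda} \geq j$, it raises $g_{\lambda}$ with probability at most $\delta_{\lambda}$. By symmetry of the chain,
\begin{equation}\label{eq:switch}
0.7\Pr(\G_{j},\ g_{\lambda} \geq j+1) \leq \delta_{\lambda}\Pr(\G_{j-1},\ g_{\lambda} \geq j) \qquad (j=1,2).
\end{equation}

For a configuration in $\G_{0}$, two random nodes fail to detect $\lambda$ with probability at most $\delta_{\lambda}^{2}$ if $g_{\lambda}=1$. If $g_{\lambda}=2$, they fail with probability at most $2\delta_{\lambda}$, since each node in turn cuts down the remaining space with probability at least $1-\delta_{\lambda}$. By Eq.\@ (\ref{eq:switch}), the probability that $\G_{2}$ holds and $\lambda$ is not detected is at most
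\[
\left(1+\frac{2}{0.7}+\frac{1}{0.49}\right)\delta_{\lambda}^{2}\Pr(g_{\lambda} \geq 1) \leq 6\delta_{\lambda}^{2}\Pr(g_{\lambda} \geq 1).
\]
A polynomial of degree $n$ over $F_{p}$ has $O(n/\log n)$ distinct monic irreducible factors, because only $O(\sqrt{n})$ of them can have degree at most $\frac{1}{2}\log_{p}n$. Summing over $\lambda \in \Lambda$ with $\deg\lambda>R$, we obtain
\[
\E\,b_{R}(A) \leq o(1)+24\sum_{r>R}N_{r}p^{-2r}+\frac{6\sqrt{\log n}}{n}\cdot O\left(\frac{n}{\log n}\right) \leq 24p^{-R}+o(1).
\]
\end{proof}

\section{Eigenvalues of Bounded Degree}\label{section:small}

In this section, we find the joint law of finitely many multiplicities $g_{\lambda}$. We count solutions by an entropy bound and a local limit theorem, as in \cite{Huang, Meszaros}. We give the details because we need exact constants in the uniform model, and these cannot be transferred from other models by contiguity alone.

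Fix a finite set $\Lambda_{0} \subseteq \Lambda$ and integers $d_{\lambda} \geq 0$ for $\lambda \in \Lambda_{0}$, not all zero. Let
\[
V = \bigoplus_{\lambda \in \Lambda_{0}}F_{p}(\lambda)^{d_{\lambda}}, \qquad Q=|V|,
\]
and let $\tau : V \to V$ multiply each summand by its $\lambda$. A \emph{solution} is a vector $\bu \in V^{n}$ with $(A\bu)_{i}=\tau u_{i}$ for all $i$. It consists of $d_{\lambda}$ vectors of $\ker(A-\lambda)$ for each $\lambda$. We call it \emph{non-degenerate} if, for each $\lambda$, these vectors are linearly independent modulo constant vectors. Let $X$ be the number of non-degenerate solutions.

\begin{proposition}\label{prop:moments}
\begin{enumerate}
\item For each $\varepsilon>0$, with high probability every non-degenerate solution $\bu$ has $\mu_{\bu}$ within distance $\varepsilon$ of the uniform distribution on $V$.
\item For every sufficiently small $\gamma'>0$, depending on $V$, the conditional expectation of $X$, given that $\sigma$ is simple and satisfies $\Sp(\gamma')$, tends to $|\ker(k-\tau)|$.
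\end{enumerate}
\end{proposition}

\begin{proof}
The solutions are the labellings whose type is supported on
\[
\Omega = \{(y_{0},\ldots,y_{k}) \in V^{k+1} : y_{1}+\cdots+y_{k}=\tau y_{0}\}.
\]
Note that $|\Omega|=Q^{k}$. Let $\nu_{0}$ be the uniform distribution on $\Omega$. Since $k \geq 3$, the $k+1$ coordinates are uniform and pairwise independent under $\nu_{0}$.

\emph{Step 1: types far from $\nu_{0}$.} We claim that every balanced law $\nu$ on $\Omega$ has $\Phi(\nu) \leq 0$, and that equality forces $\mu$ to be uniform on a coset of a $\tau$-invariant subgroup $W$.

Symmetrizing over the last $k$ coordinates preserves $\mu$ and does not decrease $\Phi$. So we may assume that every $Y_{\ell}$ has law $\mu$. Write $Y_{\ell}=(Y_{\ell}',Y_{\ell}'')$, where $Y_{\ell}''$ is the component for $\lambda=0$. The variables $Y_{1},\ldots,Y_{k-1},Y_{k}'$ determine $Y_{k}''$ and $Y_{0}'$. Therefore,
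\[
H(\nu) \leq H(Y_{1},\ldots,Y_{k-1},Y_{k}')+H(Y_{0}'' \mid Y_{0}') \leq kH(\mu).
\]
In the case of equality, $Y_{1},\ldots,Y_{k-1},Y_{k}'$ are independent. Recall that if a sum of two or more independent copies of a variable has the same entropy as one copy, then the variable is uniform on a coset of a subgroup. Applied to $\tau Y_{0}'=\sum_{\ell=1}^{k}Y_{\ell}'$, this shows that $Y_{k}'$ is uniform on a coset of a subgroup $W'$ with $\tau W'=W'$. Applied to $-Y_{k}''=\sum_{\ell=1}^{k-1}Y_{\ell}''$, it shows that $Y_{k}''$ is uniform on a coset of a subgroup $W''$. The last identity also shows that $Y_{k}''$ is independent of $Y_{k}'$. This proves the claim with $W=W' \oplus W''$.

If equality holds with $W=V$, then $H(\nu)=\log|\Omega|$ and $\nu=\nu_{0}$. If $W \neq V$, then $W$ is annihilated by a non-zero $F_{p}(\lambda)$-linear functional on one of the summands $F_{p}(\lambda)^{d_{\lambda}}$. So under $\Sp(\gamma')$, Lemma \ref{lemma:sparse} shows that a solution with more than $(1-\gamma')n$ entries in a coset of $W$ is degenerate. By compactness, $\Phi$ is bounded above by a negative constant on all the remaining types with $\|\nu-\nu_{0}\| \geq \varepsilon$. There are polynomially many types, and $E(\nu) \leq n^{O(1)}e^{n\Phi(\nu)}$. Hence, on $\Sp(\gamma')$, the expected number of non-degenerate solutions with $\|\nu-\nu_{0}\| \geq \varepsilon$ is exponentially small. This proves part 1.

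\emph{Step 2: types near $\nu_{0}$.} Write $\nu=(1+f)\nu_{0}$, and let $f_{\ell}$ be the conditional expectation of $f$ given $y_{\ell}$ under $\nu_{0}$, regarded as a function on $V$. Balance says that $f_{0}=(f_{1}+\cdots+f_{k})/k$. By pairwise independence and Bessel's inequality,
\[
\|f\|_{2}^{2} \geq \sum_{\ell=0}^{k}\|f_{\ell}\|_{2}^{2} \geq (k+1)\|f_{0}\|_{2}^{2}.
\]
So for a small enough $\varepsilon$ and $\|\nu-\nu_{0}\|<\varepsilon$,
\[
\Phi(\nu) = -\tfrac{1}{2}\|f\|_{2}^{2}+\tfrac{k}{2}\|f_{0}\|_{2}^{2}+O(\|f\|_{2}^{3}) \leq -\frac{\|f\|_{2}^{2}}{4(k+1)}.
\]
In this range, Stirling's formula gives $E(\nu)=O(n^{-(|\Omega|-Q)/2}e^{n\Phi(\nu)})$. The $Q-1$ balance conditions are linearly independent, again by pairwise independence, so the balanced laws span an affine space of dimension $|\Omega|-Q$. Comparison with a Gaussian integral now shows that the types with $L/\sqrt{n} \leq \|\nu-\nu_{0}\|<\varepsilon$ contribute a total which tends to $0$ as $L \to \infty$, uniformly in $n$.

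\emph{Step 3: the main term.} Take $n$ independent samples from $\nu_{0}$. Let $S_{0} \in \mathbb{Z}^{V}$ count the values of their coordinates $y_{0}$, and let $S \in \mathbb{Z}^{V}$ count the values of all their other coordinates. Let $S_{0}^{*}$ and $S^{*}$ be independent, and count the values of $n$ and of $kn$ independent uniform elements of $V$. By Eq.\@ (\ref{eq:count}),
\begin{equation}\label{eq:ratio}
\sum_{\nu\,:\,n\mu=\bm}E(\nu) = \frac{\Pr(S_{0}=\bm,\ S=k\bm)}{\Pr(S^{*}=k\bm)}.
\end{equation}
By pairwise independence, $(S_{0},S)$ and $(S_{0}^{*},S^{*})$ have the same mean and covariance.

For $\bm \in \mathbb{Z}^{V}$, put $\langle\bm\rangle=\sum_{x}m_{x}x \in V$. Let $\mathcal{L}^{*}$ be the lattice of pairs $(\bm,\bm')$ of integer vectors with coordinate sums zero, and let $\mathcal{L}$ be its sublattice of index $Q$ given by $\langle\bm'\rangle=\tau\langle\bm\rangle$. The differences between the possible steps of the random walk $(S_{0},S)$ lie in $\mathcal{L}$, and we claim that they generate $\mathcal{L}$. Indeed, a character which annihilates them is given by functions $\alpha,\beta : V \to \mathbb{R}/\mathbb{Z}$ for which $\alpha(y_{0})+\sum_{\ell \geq 1}\beta(y_{\ell})$ is constant on $\Omega$. Varying $y_{1}$ and $y_{2}$ with their sum fixed shows that $\beta-\beta(0)$ is a homomorphism. Then $\alpha+\beta\circ\tau$ is constant, so the character annihilates $\mathcal{L}$.

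By the local limit theorem for lattice random walks \cite[Section 22]{Bhattacharya}, the probability of an admissible point within $O(\sqrt{n})$ of the mean is asymptotic to the Gaussian density times the covolume of the lattice. We apply this to both pairs. For $\bm$ within $L\sqrt{n}$ of the mean of $S_{0}^{*}$, the ratio in Eq.\@ (\ref{eq:ratio}) is therefore $(Q+o(1))\Pr(S_{0}^{*}=\bm)$ if $(k-\tau)\langle\bm\rangle=0$, and it is zero otherwise. Since $\langle S_{0}^{*}\rangle$ is uniform on $V$, the sum over these $\bm$ tends to $|\ker(k-\tau)|$ as $n \to \infty$ and then $L \to \infty$. Types with such an $\bm$ and with $\|\nu-\nu_{0}\| \geq \varepsilon$ are negligible by the equality case in Step 1. Together with Step 2, this gives
\begin{equation}\label{eq:mainterm}
\sum_{\|\nu-\nu_{0}\|<\varepsilon}E(\nu) \longrightarrow |\ker(k-\tau)|,
\end{equation}
and all but $o(1)$ of this sum comes from types with $\|\nu-\nu_{0}\| \leq n^{-1/3}$. Solutions of these types are non-degenerate.

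\emph{Step 4: conditioning.} Fix a labelling and the labels read by all slots, with a type within $n^{-1/3}$ of $\nu_{0}$. Given this information, $\sigma$ is a uniformly random label-preserving bijection, and each label occurs on $(1+o(1))kn/Q$ stubs. There are $(1+o(1))\binom{k}{2}n/Q$ pairs of slots which belong to one node and read the same label. Each such pair reads a single node with probability $(1+o(1))(k-1)Q/(kn)$. So the expected number of pairs which give a repeated input tends to $(k-1)^{2}/2$. In the $j$-th factorial moment of this number, collections of pairs at distinct nodes which read distinct nodes contribute $((k-1)^{2}/2)^{j}+o(1)$, and the other collections contribute $O(1/n)$. Hence $\sigma$ is simple with conditional probability $e^{-(k-1)^{2}/2}+o(1)$, as it is without conditioning.

Also, $j$ given slots read a given set of $m$ nodes with conditional probability at most $(2Qm/n)^{j}$. As in Eq.\@ (\ref{eq:sparse}), $\Sp(\gamma')$ then has conditional probability $1-o(1)$ if $\gamma'$ is small in terms of $Q$. These estimates are uniform over the types considered. With Step 1 and Eq.\@ (\ref{eq:mainterm}), they prove part 2.
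\end{proof}

For a prime power $q$ and an integer $a \geq 0$, define
\begin{equation}\label{eq:Pq}
P_{q}(a) = \frac{1}{|\mathrm{GL}_{a}(F_{q})|}\prod_{i>a}(1-q^{-i}).
\end{equation}
This is the limiting corank distribution of a uniformly random square matrix over $F_{q}$; see \cite{Fulman} for background. Put $\tilde{g}_{\lambda}=g_{\lambda}$ for $\lambda \neq k$, and $\tilde{g}_{k}=g_{k}-1$.

\begin{theorem}\label{thm:small}
Fix $k \geq 3$, a prime $p$ and a finite set $\Lambda_{0} \subseteq \Lambda$. In the uniform model, $(\tilde{g}_{\lambda})_{\lambda \in \Lambda_{0}}$ converges in distribution to a family of independent variables with laws $P_{q_{\lambda}}$.
\end{theorem}

\begin{proof}
Write $(g)_{d,q}=\prod_{0 \leq j<d}(q^{g}-q^{j})$. Counting independent tuples of eigenvectors gives
\[
X = |\ker(k-\tau)|\prod_{\lambda \in \Lambda_{0}}(\tilde{g}_{\lambda})_{d_{\lambda},q_{\lambda}}.
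\]
There are countably many choices of $(d_{\lambda})$. So there is a sequence $\gamma_{n}$, tending to $0$ slowly, such that part 2 of Proposition \ref{prop:moments} holds for each choice with $\gamma'=\gamma_{n}$. Conditioning the uniform model on $\Sp(\gamma_{n})$ changes probabilities by $o(1)$. After this conditioning, every product $\prod_{\lambda}(\tilde{g}_{\lambda})_{d_{\lambda},q_{\lambda}}$ has expectation tending to $1$. The laws are therefore tight. Since the higher moments give uniform integrability, these expectations equal $1$ in every subsequential limit.

We recover the limit from its moments, in the spirit of \cite{HeathBrown}. The $q$-binomial theorem shows that the sum
\[
\sum_{j \geq 0}\frac{(-1)^{j}\,(g)_{a+j,q}}{|\mathrm{GL}_{a}(F_{q})|\,q^{aj}\prod_{i=1}^{j}(q^{i}-1)}
\]
equals $1$ if $g=a$ and $0$ otherwise. Its coefficients are absolutely summable. So we may multiply these identities over $\lambda \in \Lambda_{0}$ and take expectations term by term. The result factorizes, and each factor equals $P_{q}(a)$ by Euler's identity
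\[
\sum_{j \geq 0}\frac{(-x)^{j}}{\prod_{i=1}^{j}(q^{i}-1)} = \prod_{i \geq 1}(1-xq^{-i})
\]
with $x=q^{-a}$.
\end{proof}

\section{The Minimum Number of Control Nodes}\label{section:main}

We now combine the two ranges of eigenvalues. Let $G_{q}(m)=\sum_{a=0}^{m}P_{q}(a)$. For $m \geq 1$, define
\begin{equation}\label{eq:pi}
\pi_{p}(m) = \frac{G_{p}(m-1)}{G_{p}(m)}\prod_{r \geq 1}G_{p^{r}}(m)^{N_{r}}.
\end{equation}
The first factor accounts for the eigenvector $\one$. Since $1-G_{q}(m)=O(q^{-(m+1)^{2}})$ with an absolute constant, the product converges, and $\pi_{p}(m) \to 1$ as $m \to \infty$.

\begin{theorem}\label{thm:main}
Fix an integer $k \geq 3$ and a prime $p$. Let $A$ be uniformly distributed on $\mathcal{M}_{n,k}$ and regarded as a matrix over $F_{p}$.
\begin{enumerate}
\item With high probability, $g(A) \leq \kappa(A) \leq \max(2,g(A))$.
\item For every fixed $m \geq 2$, we have $\lim_{n \to \infty}\Pr(\kappa(A) \leq m)=\pi_{p}(m)$.
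\item We have $\limsup_{n \to \infty}\Pr(\kappa(A)=1) \leq \pi_{p}(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Transposition preserves $g(A)$ and the uniform model. So we may prove the theorem for $\kappa=\kappa(A^{T})$, which by Lemma \ref{lemma:pbh} is the least size of a set that detects every $\lambda$.

Fix $R \geq r_{0}$. Let $\Lambda_{0}=\{\lambda \in \Lambda : \deg\lambda \leq R\}$, and put
\[
g^{(R)}=\max_{\lambda \in \Lambda_{0}}g_{\lambda}, \qquad m_{R}=\max(2,g^{(R)}).
\]
Given $A$, sample $m_{R}$ nodes independently and uniformly. We show that, for most $A$, they detect every $\lambda$ with positive probability.

First, consider $\Lambda_{0}$. Choose a basis of each eigenspace modulo constant vectors. These bases form a non-degenerate solution $\bu$ with $d_{\lambda}=\tilde{g}_{\lambda}$. By Theorem \ref{thm:small}, outside an event of arbitrarily small probability, only finitely many spaces $V$ occur. So by part 1 of Proposition \ref{prop:moments}, with high probability the values of $\bu$ at the sampled nodes are within total variation distance $o(1)$ of independent uniform elements of $V$.

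An eigenvalue $\lambda \neq k$ is detected if the $\lambda$-components of these $m_{R}$ values span $F_{p}(\lambda)^{g_{\lambda}}$. The eigenvalue $k$ is detected if the $m_{R}-1$ differences between its first component and the others span $F_{p}^{g_{k}-1}$. For uniform values, these events are independent. In each of them, there are at least as many vectors as the dimension, so the probability is at least $\prod_{j \geq 1}(1-q_{\lambda}^{-j}) \geq e^{-4/q_{\lambda}}$. Thus, with high probability over $A$, the sample detects all of $\Lambda_{0}$ with probability at least
\[
\exp\Big(-4\sum_{r \leq R}N_{r}p^{-r}\Big)-o(1) \geq (eR)^{-4}-o(1).
\]

Second, the first two sampled nodes detect all other eigenvalues, except with probability $b_{R}(A)$. If $b_{R}(A) \leq (eR)^{-4}/2$, then some sample detects every eigenvalue. By Proposition \ref{prop:large} and Markov's inequality,
\begin{equation}\label{eq:final}
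\limsup_{n \to \infty}\Pr\left(\kappa>\max(2,g^{(R)})\right) \leq 2C(eR)^{4}p^{-R}.
\end{equation}
The right-hand side tends to $0$ as $R \to \infty$, and $g^{(R)} \leq g(A) \leq \kappa$ always holds. This proves part 1. By Theorem \ref{thm:small}, $\Pr(g^{(R)} \leq m)$ tends to the expression in Eq.\@ (\ref{eq:pi}) with the product restricted to $r \leq R$. Letting $R \to \infty$ gives part 3 and, by Eq.\@ (\ref{eq:final}), part 2.
\end{proof}

\begin{example}
Let $p=2$. Then $G_{2}(1) \approx 0.86636$, $G_{2}(2) \approx 0.99471$ and $G_{2}(3) \approx 0.99995$. For every fixed $k \geq 3$, the limiting proportion of $k$-$k$-XOR-BNs which can be controlled from $m$ nodes is as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
$m$ & $2$ & $3$ & $4$ \\ \hline
$\pi_{2}(m)$, rounded & $0.8618$ & $0.9947$ & $0.99995$
\end{tabular}
\end{center}
The upper bound for a single control node is $\pi_{2}(1) \approx 0.249$.
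\end{example}

\begin{remark}
The assumption $k \geq 3$ cannot be dropped. For $k=2$, the bipartite graph of $A$ is a union of cycles, and each cycle gives a kernel vector over $F_{2}$. The number of cycles tends to infinity in probability, and hence so does $\kappa(A)$.
\end{remark}

Since the prime is arbitrary, we also obtain a result on real linear networks.

\begin{corollary}\label{coroll:real}
Fix $k \geq 3$, and let $A$ be uniformly distributed on $\mathcal{M}_{n,k}$. With high probability, the vectors $A^{j}\be_{1}$ and $A^{j}\be_{2}$ with $0 \leq j<n$ span $\mathbb{R}^{n}$. That is, the real linear system with matrix $A$ is controllable from nodes $1$ and $2$.
\end{corollary}

\begin{proof}
These integer vectors span $\mathbb{R}^{n}$ if they span $F_{p}^{n}$ for some prime $p$. Fix $p$. By transposition and relabelling of the nodes, it suffices to bound the probability that two random nodes fail to detect some $\lambda \in \Lambda$.

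For a fixed $\lambda$ with $q=q_{\lambda}$, the eigenspace modulo constant vectors contains $(q^{\tilde{g}_{\lambda}}-1)/(q-1)$ lines. This number has mean $1/(q-1)$ under the limit law. By part 1 of Proposition \ref{prop:moments}, a given line causes failure with limiting probability $q^{-2}$ if $\lambda \neq k$, and $1/p$ if $\lambda=k$. We sum over $\deg\lambda \leq R$, apply Proposition \ref{prop:large}, and let $R \to \infty$. The upper limit of the failure probability is then at most
\[
\frac{1}{p(p-1)}+\sum_{r \geq 1}\frac{N_{r}}{p^{2r}(p^{r}-1)}.
\]
This tends to $0$ as $p \to \infty$.
\end{proof}

\section{Conclusion}\label{section:conclusion}

We have shown that, for each fixed $k \geq 3$, the minimum number of control nodes of a uniformly random $k$-$k$-XOR-BN is bounded in probability. We have also determined its limiting distribution, apart from the division between the values $1$ and $2$. Thus small control-node sets, previously obtained from special constructions, are the usual situation for these networks. This separates almost all regular XOR-BNs from the regular majority BNs of the same odd degree, all of which need linearly many control nodes \cite{FokWong}.

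Several questions remain. Firstly, we conjecture that $\Pr(\kappa(A)=1) \to \pi_{p}(1)$. Our argument does not prove this, because Theorem \ref{thm:level} allows an eigenvector to have about $\sqrt{n}$ zeros, which is too many for a union bound with one node. Secondly, it would be interesting to treat irregular degree sequences, and degrees which grow with $n$. Thirdly, one can ask which non-linear update rules also allow a random regular network to be controlled from a bounded number of nodes.

\begin{thebibliography}{99}
\small

\bibitem{Akutsu} T. Akutsu, M. Hayashida, W.-K. Ching and M. K. Ng. Control of Boolean networks: hardness results and algorithms for tree structured networks. \emph{J. Theoret. Biol.} 244 (2007).

\bibitem{Backhausz} \'{A}. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. \emph{Random Structures Algorithms} 53 (2018).

\bibitem{Bhattacharya} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

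\bibitem{Bollobas} B. Bollob\'{a}s. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1 (1980).

\bibitem{Borriello} E. Borriello and B. C. Daniels. The basis of easy controllability in Boolean networks. \emph{Nat. Commun.} 12 (2021).

\bibitem{ChengQi} D. Cheng and H. Qi. Controllability and observability of Boolean control networks. \emph{Automatica} 45 (2009).

\bibitem{Fok} C. H. Fok, L. Sun, T. Akutsu and W.-K. Ching. On the number of control nodes of threshold and XOR Boolean networks. arXiv:2509.16077.

\bibitem{FokWong} C. H. Fok, C.-W. Wong and W.-K. Ching. On the minimal controllability of Boolean networks with $k$-regular dependency graphs. arXiv:2611.08101.

\bibitem{Fournier} J. J. F. Fournier. Sharpness in Young's inequality for convolution. \emph{Pacific J. Math.} 72 (1977).

\bibitem{Fulman} J. Fulman. Random matrix theory over finite fields. \emph{Bull. Amer. Math. Soc.} 39 (2002).

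\bibitem{Hautus} M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.} 31 (1969).

\bibitem{HeHuang} Y. He and J. Huang. The oriented Kesten--McKay law for random regular digraphs. arXiv:2609.05297.

\bibitem{HeathBrown} D. R. Heath-Brown. The size of Selmer groups for the congruent number problem, II. \emph{Invent. Math.} 118 (1994).

\bibitem{Hou} W. Hou, P. Ruan, W.-K. Ching and T. Akutsu. On the number of driver nodes for controlling a Boolean network when the targets are restricted to attractors. \emph{J. Theoret. Biol.} 463 (2019).

\bibitem{Huang} J. Huang. Invertibility of adjacency matrices for random $d$-regular graphs. arXiv:1807.06465.

\bibitem{LitvakRank} A. E. Litvak, A. Lytova, K. Tikhomirov, N. Tomczak-Jaegermann and P. Youssef. The rank of random regular digraphs of constant degree. \emph{J. Complexity} 48 (2018).

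\bibitem{LitvakEig} A. E. Litvak, A. Lytova, K. Tikhomirov, N. Tomczak-Jaegermann and P. Youssef. Structure of eigenvectors of random regular digraphs. arXiv:1801.05575.

\bibitem{Liu} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'{a}si. Controllability of complex networks. \emph{Nature} 473 (2011).

\bibitem{Luh} K. Luh and S. O'Rourke. Eigenvectors and controllability of non-Hermitian random matrices and directed graphs. arXiv:2004.10543.

\bibitem{Luria} Z. Luria. New bounds on the number of $n$-queens configurations. arXiv:1705.05225.

\bibitem{Kauffman} S. A. Kauffman. Metabolic stability and epigenesis in randomly constructed genetic nets. \emph{J. Theoret. Biol.} 22 (1969).

\bibitem{Meszaros} A. M\'{e}sz\'{a}ros. The distribution of sandpile groups of random regular graphs. arXiv:1806.03736.

\bibitem{NguyenWoodReg} H. H. Nguyen and M. M. Wood. Cokernels of adjacency matrices of random $r$-regular graphs. Preprint, 2018.

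\bibitem{ORourke} S. O'Rourke and B. Touri. Controllability of random systems: universality and minimal controllability. arXiv:1506.03125.

\bibitem{Radhakrishnan} J. Radhakrishnan. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77 (1997).

\bibitem{Shen} J. Shen. Sharp threshold for universality of rational canonical forms over a finite field. arXiv:2609.01413.

\bibitem{Sun} L. Sun et al. On the number of control nodes in Boolean networks with degree constraints. arXiv:2502.03839.

\bibitem{Weiss} E. Weiss, M. Margaliot and G. Even. Minimal controllability of conjunctive Boolean networks is NP-complete. \emph{Automatica} 92 (2018).

\end{thebibliography}

\end{document}
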